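\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\F}{\bar F}
\newcommand{\eps}{\varepsilon}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}

\title{Persistence of a random polynomial from evolutionary game theory: stable coefficients and heavy-tail phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P_n$ be the probability that $\sum_i\binom ni a_ix^i$, with i.i.d.\ coefficients, is positive on $(0,\infty)$. For Gaussian coefficients, Can, Duong and Pham showed that $\log P_n\sim-b\pi\sqrt n$. We prove a formula of this form whenever the normalized sums of the $a_i$ converge, without centering, to a stable law taking both signs. The constant is the Gaussian one for every centered law of finite nonzero variance, and no moment of lower order suffices. We then find four further regimes for symmetric laws with no atom at zero. If $\log|a_0|$ has a sufficiently regular tail of type $\exp(-t^\gamma)$, then $-\log P_n$ has order $\sqrt n\,(\log n)^{-(1-\gamma)/(2\gamma)}$ for $1/2\le\gamma<1$ and order $n^\gamma$ for $0<\gamma<1/2$. If that tail is $t^{-\beta}$, then $P_n$ has order $n^{1-\beta}(\log n)^{-\beta}$ for $\beta>1$ and has a positive limit for $0<\beta<1$. The leading constant is identified in each regime.
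\end{abstract}

{\small\noindent\textbf{Key words and phrases.} Persistence, random polynomials, random games, stable laws, slowly varying tails.

\noindent\textbf{AMS subject classification.} 60F10, 60G52, 60G70, 26C10, 91A22.}

\section{Introduction}
\subsection{Motivation}
Let $a_0,a_1,\dots$ be i.i.d.\ real random variables. The subject of this paper is the \emph{persistence probability}
\[
P_n=\pp\big(f_n(x)>0\ \ \forall x\in(0,\infty)\big),\qquad f_n(x)=\sum_{i=0}^n\binom ni a_ix^i .
\]
For a continuous stationary process $Z$, write
\[
b(Z)=-\lim_{L\to\infty}\frac1L\log\pp\big(Z>0\text{ on }[0,L]\big)
\]
when the limit exists. For standard normal coefficients, Can, Duong and Pham \cite{CDP} proved that
\begin{equation}\label{cdp}
\lim_{n\to\infty}\frac{\log P_n}{\pi\sqrt n}=-b,
\end{equation}
where $b$ is the exponent of the centered stationary Gaussian process with correlation $e^{-t^2/4}$. We ask how \eqref{cdp} depends on the law of the coefficients.

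One reason to ask comes from the theory of random polynomials. Dembo, Poonen, Shao and Zeitouni \cite{DPSZ} showed that Kac polynomials have the same persistence exponent for all nondegenerate centered laws with finite moments of every order. They also proposed using a stable integral in place of the Gaussian process for stable coefficients. Ghosal and Mukherjee \cite{GM} reduced the moment assumption to finite variance. For elliptic and Weyl polynomials, decay on the scale $e^{-c\sqrt n}$ was predicted in \cite{SM} and established for Gaussian coefficients in \cite{DM,CP}. These proofs, like that of \eqref{cdp}, depend on Slepian's lemma. At the opposite extreme, Kabluchko and Zaporozhets \cite{KZ} used Newton polygons to describe the typical zeros of polynomials whose coefficients have logarithmic tails. We know of no earlier asymptotic formula for $\log P_n$ with non-Gaussian coefficients.

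A second reason comes from evolutionary games. In a symmetric game with $n+1$ players and two strategies, let $a_i$ be the difference between the payoffs of the two strategies when $i$ opponents use the first one. The internal equilibria of the replicator dynamics then correspond to the positive zeros of $f_n$; see \cite[Appendix]{CDP}. Their expected number is studied in \cite{CDP2} and their distribution for finite $n$ in \cite{DTH}. If the payoffs are i.i.d.\ and atomless, then $a_i$ is symmetric and atomless, and the game has no internal equilibrium with probability $2P_n$. Nothing in this model singles out Gaussian payoffs.

\subsection{The main results of the paper}
Suppose first that, for some constants $\nu_k>0$,
\begin{equation}\label{stable}
\frac{a_1+\dots+a_k}{\nu_k}\Rightarrow S(1),\qquad \pp(S(1)>0)\,\pp(S(1)<0)>0 .
\end{equation}
Then $S(1)$ is strictly stable of some index $\alpha\in(0,2]$, and $\nu_k$ is regularly varying of index $1/\alpha$. Let $(S(u))_{u\in\R}$ be the associated L\'evy process, let $\phi$ be the standard normal density, and put
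\[
Z_S(v)=\int_\R\phi(v-u)\,dS(u).
\]
When $\alpha=2$, this process is Gaussian with correlation $e^{-t^2/4}$.

\begin{theo}\label{th1}
Under \eqref{stable}, the exponent $b(Z_S)$ exists, lies in $(0,\infty)$, and
\[
\lim_{n\to\infty}\frac{\log P_n}{\pi\sqrt n}=-b(Z_S).
\]
In particular, \eqref{cdp} holds whenever $\E a_0=0$ and $0<\E a_0^2<\infty$.
\end{theo}

The second moment cannot be replaced by a lower one.

\begin{prop}\label{sharp}
There is a symmetric law with $\E|a_0|^p<\infty$ for all $0<p<2$ such that $\limsup_n n^{-1/2}\log P_n=0$.
\end{prop}

When the tail of $|a_0|$ is slowly varying, the speed $\sqrt n$ itself changes. Put
\[
X_i=\log|a_i|,\qquad \F(t)=\pp(X_0\ge t).
\]
Three objects appear in the answer.
\begin{itemize}
\item Let $\{(u_k,h_k)\}$ be a Poisson process on $\R^2$ with intensity $\frac12e^{-h}du\,dh$, and let $U(v)=\max_k\{h_k-(v-u_k)^2/2\}$. This is Smith's max-stable process \cite{Sm} on a logarithmic scale. Set $Z_*=U^+-U^-$, where $U^\pm$ are independent copies of $U$.
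\item Let $H(z|y)=z\log\frac zy+(1-z)\log\frac{1-z}{1-y}$. For an interval $J\subset(0,1)$, let $\chi(J)=\inf_{z\in[0,1]}\sup_{y\in J}H(z|y)$. For compact $J$, this is the Chernoff information between the Bernoulli laws given by its endpoints. Set
\[
K_\gamma=\inf\sum_{k\in\mathbb Z}\chi([y_k,y_{k+1}])^\gamma,
\]
where the infimum is over increasing sequences in $(0,1)$ tending to $0$ as $k\to-\infty$ and to $1$ as $k\to\infty$.
\item Let $g_\beta$ be the least nonnegative concave function on $[0,1]$ lying above a Poisson process on $(0,1)\times(0,\infty)$ with intensity $\beta h^{-\beta-1}du\,dh$.
\end{itemize}

\begin{theo}\label{th2}
Assume that $a_0$ is symmetric and $\pp(a_0=0)=0$.
\begin{itemize}
\item[(i)] Suppose $\F(t)\sim e^{-\psi(t)}$, where $\psi$ is $C^1$ and $\psi'(t)\sim\lambda\gamma t^{\gamma-1}$ with $\lambda>0$ and $\frac12\le\gamma<1$. Then $b(Z_*)$ exists, lies in $(0,\infty)$, and
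\[
\log P_n\sim-\pi\, b(Z_*)\sqrt{\lambda\gamma n}\,\Big(\frac{2\lambda}{\log n}\Big)^{\frac{1-\gamma}{2\gamma}}.
\]
\item[(ii)] Suppose $\psi=-\log\F$ is regularly varying of index $\gamma\in(0,\frac12)$. Then $0<K_\gamma<\infty$ and
\[
\log P_n\sim-K_\gamma\,\psi(n).
\]
\item[(iii)] Suppose $\F$ is regularly varying of index $-\beta$ with $\beta>1$. Then
\[
P_n\sim\frac{2^{\beta-1}-1}{4(\beta-1)}\;n\,\F(n\log n).
\]
\item[(iv)] Suppose $\F$ is regularly varying of index $-\beta$ with $0<\beta<1$. Then
\[
\lim_{n\to\infty}P_n=\frac14\,\E\exp\Big(-\int_0^1g_\beta(u)^{-\beta}du\Big)>0 .
\]
\end{itemize}
\end{theo}

The proofs use the variable $x=\tan^2(t/2\sqrt n)$ of \cite{CDP}, in which the half-line has length $\pi\sqrt n$. A positive coefficient of size $e^{L^2}$ keeps $f_n$ positive over a length of order $L$, at a cost of $L^{2\gamma}$ in the exponent. This explains the threshold $\gamma=1/2$.

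In Theorem \ref{th1} and part (i), the cost is spread over the whole interval. There Harris' inequality replaces Slepian's lemma in the lower bound. The upper bound splits $f_n$ into independent blocks, as \cite{GM} does for Kac polynomials. In part (ii), a cascade of large coefficients covers the interval, and in part (iii) a single one does. In part (iv) the binomial weights become negligible, and we adapt the concave majorant argument of \cite{KZ}.

\subsection{Organization of the paper}
Section \ref{prel} collects three lemmas. Theorem \ref{th1} and Theorem \ref{th2}(i) are proved together in Section \ref{ext}, and parts (ii)--(iv) in Section \ref{cond}. Section \ref{final} lists open questions. The appendix proves Proposition \ref{sharp}.

\section{Preliminaries}\label{prel}
Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$. We use Harris' inequality \cite{Ha}: increasing events of independent real random variables are positively correlated. We also use the uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying functions \cite[Chapter 1]{BGT}.

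Let $T=\pi\sqrt n$. For $0<t<T$, put $y=y(t)=\sin^2(t/2\sqrt n)$ and
\[
p_i(t)=\binom niy^i(1-y)^{n-i},\qquad B(t)=\sum_ia_ip_i(t)=(1-y)^nf_n\Big(\frac y{1-y}\Big).
\]
Thus $P_n=\pp(B>0)$, and positivity of $B$ on any interval is an increasing event. Define $t_i\in[0,T]$ by $ny(t_i)=i$, and note that $t_i\ge2\sqrt i$. The density of the points $t_i$ is the $\frac12$-Lipschitz function
\[
m(t)=ny'(t)=\sqrt{ny(1-y)}=\tfrac12\sqrt n\,\sin(t/\sqrt n).
\]

\begin{lem}\label{weights}
The following hold for all $i$ and $t$.
\begin{itemize}
\item[(a)] We have $p_i(t)=p_i(t_i)e^{-nH(i/n|y)}$, where $p_i(t_i)\asymp(1+m(t_i))^{-1}$ and
\[
\frac{(t-t_i)^2}4\le nH(i/n|y)\le\frac{(i-ny)^2}{m(t)^2}.
\]
\item[(b)] If $y\le\frac12$ and $0\le\sqrt{ny}-\sqrt i\le d$, then $p_i(t)\ge ce^{-8d^2}/(1+m(t))$.
\item[(c)] If $I$ is an interval of indices with $|t_i-t|\ge d\ge0$ on $I$, then
\[
\Big|\sum_{i\in I}a_ip_i(t)\Big|\le\frac{Ce^{-d^2/5}}{1+m(t)}\max_k\Big|\sum_{i\in I,\,i\le k}a_i\Big|.
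\]
\end{itemize}
\end{lem}

\begin{proof}
The identity in (a) is immediate, and the size of $p_i(t_i)$ follows from Stirling's formula. The upper bound on $H$ follows from $\log u\le u-1$. For the lower bound, Jensen's inequality gives
\begin{equation}\label{hell}
H(\sin^2\vartheta'\,|\sin^2\vartheta)\ge-2\log\cos(\vartheta-\vartheta')\ge(\vartheta-\vartheta')^2 .
\end{equation}
For (b), use (a) with $ny-i\le2d\sqrt{ny}$ and $m(t_i)\le m(t)$.

Since $1+m(t)\le(1+m(t_i))(1+|t-t_i|)$, part (a) also gives $p_i(t)\le Ce^{-(t-t_i)^2/5}/(1+m(t))$. The sequence $i\mapsto p_i(t)$ is unimodal, so (c) follows by summation by parts.
\end{proof}

Call a point $t$ \emph{$d$-free} if $|a_i|p_i(t)\le n^{-3}$ whenever $|t_i-t|>d$. This property depends only on the moduli of the coefficients.

\begin{lem}\label{free}
Let $a_0$ be symmetric with $\pp(|a_0|\ge1)>0$. Let $G$ be a set of integers in $(0,T)$ on which $m\ge\mu\ge1$. Then
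\[
\pp(B>0\text{ and at least $N$ points of $G$ are $d$-free})\le(3/4)^{N/(2d+1)}+Te^{-c\mu}.
\]
\end{lem}

\begin{proof}
For $t\in G$, at least $\mu$ indices satisfy $|i-ny|\le m(t)$, and each has $p_i(t)\ge1/n$ by Lemma \ref{weights}(a). So, outside an event of probability $Te^{-c\mu}$, we have $\max_i|a_i|p_i(t)\ge1/n$ for every $t\in G$.

Condition on the moduli, and select at least $N/(2d+1)$ free points at mutual distances greater than $2d$. At each such $t$, the largest term has $|t_i-t|\le d$. With probability at least $1/4$, this term is negative and the other terms with $|t_i-t|\le d$ have a nonpositive sum. In that case $B(t)\le-1/n+(n+1)n^{-3}<0$. Different selected points involve disjoint sets of signs, so these events are conditionally independent.
\end{proof}

For a set $J\subset(0,1)$, let $|J|$ be its length in the variable $\vartheta=\arcsin\sqrt y\in(0,\pi/2)$.

\begin{lem}\label{cover}
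Let $0<\gamma<\frac12$. Then $0<K_\gamma<\infty$. For each $\eta>0$ there is $\delta>0$ such that every finite family of intervals with $|\bigcup J|\ge\pi/2-\delta$ satisfies $\sum\chi(J)^\gamma\ge K_\gamma-\eta$.
\end{lem}

\begin{proof}
By \eqref{hell}, $\chi(J)\ge|J|^2/4$. Since $2\gamma<1$, this gives $K_\gamma\ge(\pi/4)^{2\gamma}$. For $y\le\frac12$ we have $\chi([y/2,y])\le H(y/2|y)\le y$. Dyadic intervals therefore cover $(0,y]$, and likewise $[1-y,1)$, at cost $O(y^\gamma)$. In particular $K_\gamma<\infty$.

Now work in the variable $\vartheta$ and fix a small $\eps>0$. The left side of \eqref{hell} is asymptotic to $2(\vartheta-\vartheta')^2$ near the diagonal, locally uniformly. Hence $\chi(J)/|J|^2$ extends to a positive continuous function of the endpoints of $J\subset[\eps,\pi/2-\eps]$, equal to $\frac12$ when they coincide.

Shrink the given intervals so that they lie in $[\eps,\pi/2-\eps]$, do not overlap, and have the same union there. This does not increase their cost. Translate them to the left until they are adjacent and start at $\eps$. Each moves by at most $\delta$, so for small $\delta\le\eps$ its cost grows by a factor of at most $1+\eps$. They now cover $[\eps,\pi/2-2\eps]$. Completing them with dyadic intervals gives
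\[
K_\gamma\le(1+\eps)\sum\chi(J)^\gamma+C\eps^{2\gamma}.
\]
The claim follows by taking $\eps$ small.
\end{proof}

\section{Proof of Theorem \ref{th1} and of Theorem \ref{th2}(i)}\label{ext}
We refer to these two statements as cases (S) and (G), and use the following common notation:
\[
\begin{array}{c|c|c|c|c}
&Z&s^2&\tau&\nu(m)\\ \hline
\text{(S)}&Z_S&1&n^{1/8}&\nu_{\lfloor m\rfloor}\\
\text{(G)}&Z_*&(\lambda\gamma)^{-1}\big(\frac{\log n}{2\lambda}\big)^{(1-\gamma)/\gamma}&\sqrt n/\log^4n&\exp\psi^{-1}(\log(sm))
\end{array}
\]
In both cases the goal is $\log P_n\sim-b(Z)T/s$.

In case (S) we use the classical bound \cite[Lemma 5.2.2]{IL}
\begin{equation}\label{mom}
\sup_k\E\,|(a_1+\dots+a_k)/\nu_k|^{\alpha/2}<\infty .
\end{equation}
In case (G) we have $s\to\infty$ and $s^2=O(\log n)$. Uniformly for $m(\tau)\le m\le\sqrt n$, the level $Q=\log\nu(m)$ satisfies
\begin{equation}\label{level}
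Q\sim\Big(\frac{\log n}{2\lambda}\Big)^{1/\gamma},\qquad\psi'(Q)\sim s^{-2},\qquad sm\,\F(Q+s^2h)\to e^{-h}\quad(h\in\R).
\end{equation}
Moreover $\psi'\to0$, so the tail of $|a_0|$ is slowly varying. Karamata's theorem then gives, for large $z$,
\begin{equation}\label{kar}
\E\min(|a_0|,z)\le2z\,\F(\log z).
\end{equation}

\subsection{Negligible intervals}
\begin{prop}\label{edge}
We have $\log\pp(B>0\text{ on }(0,2\tau])=o(T/s)$, and the same holds for $[T-2\tau,T)$.
\end{prop}

\begin{proof}
The reflection $i\mapsto n-i$ exchanges the two intervals, so let $t\le2\tau$.

In case (S), choose $\delta>0$ with $\pp(a_0\ge\delta)>0$. Require $a_i\ge\delta$ for the $O(\tau^2)$ indices with $t_i\le3\tau$, and $a_i\ge-e^\tau$ for the others. By \eqref{mom}, this has probability $e^{-O(n^{1/4})}$. Since $\sum_{t_i>3\tau}p_i(t)\le(n+1)e^{-\tau^2/4}$, it implies $B(t)\ge\delta/2$.

In case (G), require $a_{k^2}\ge e^{2\log^3n}$ for $0\le k\le\tau$, and $a_i\ge-e^{\log^3n}$ for the other indices. The second requirement has probability tending to one. The first has probability $e^{-O(\tau\log^3n)}=e^{-o(T/s)}$. Since $\sqrt{ny}\le\tau$, Lemma \ref{weights}(b) with $d=1$ gives $B(t)\ge n^{-1}e^{2\log^3n}-e^{\log^3n}>0$.
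\end{proof}

\subsection{The main interval}
For integers $0\le l\le T/s$, define the \emph{cell} $I_l=\{i:ls\le t_i<(l+1)s\}$, and put
\[
m_l=\max\{m(ls),m(\tau)\},\qquad\kappa_l=\nu(m_l)/m_l .
\]
Since $s=o(m(\tau))$, the cell has at most $2sm_l$ elements. Set
\[
W_l=\max_k\Big|\sum_{i\in I_l,\,i\le k}a_i\Big|\ \text{ in case (S)},\qquad W_l=\sum_{i\in I_l}|a_i|\ \text{ in case (G)}.
\]
The independent variables $R_l=s^{-1}\sqrt{\log^+(W_l/\nu(m_l))}$ measure how far the influence of a cell extends.

\begin{lem}\label{radius}
For every $\theta>0$, $\ \limsup_n\max_l\E e^{\theta R_l}<\infty$.
\end{lem}

\begin{proof}
In case (S), \eqref{mom} and Etemadi's maximal inequality give $\pp(W_l>z\nu(m_l))\le Cz^{-\alpha/2}$. Hence $\pp(R_l>r)\le Ce^{-\alpha r^2/2}$.

In case (G), $W_l>z$ implies $\sum_{i\in I_l}\min(|a_i|,z)\ge z$. With $Q=\log\nu(m_l)$ and $w=s^2r^2$, Markov's inequality and \eqref{kar} give $\pp(R_l>r)\le Ce^{\psi(Q)-\psi(Q+w)}$. For $r\ge1$,
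\[
\psi(Q+w)-\psi(Q)\ge c\min(wQ^{\gamma-1},w^\gamma)\ge c\min(r^2,sr),
\]
where we used $\gamma\ge\frac12$. Since $s\to\infty$, the claim follows.
\end{proof}

Call an integer $j$ a \emph{bulk index} if $\tau\le js\le T-\tau$. Fix integers $L,D\ge1$. The \emph{block} at $j$ consists of the cells $j-D\le l<j+L+D$, and its \emph{core} is the interval $[js,(j+L)s]$. A cell $l$ outside the block \emph{spoils} it if $R_l>\frac14\operatorname{dist}(l,[j,j+L])$.

\begin{lem}\label{far}
There are $C$ and $D_0$, independent of $L$, such that the following holds for $D\ge D_0$, large $n$ and every bulk index $j$. The block at $j$ is spoiled with probability at most $Ce^{-D/4}$. If it is not spoiled, then on its core the terms of $B$ from outside the block have a sum of modulus at most $\frac12\kappa_je^{-s^2D^2/20}$. In case (G), the same bound holds for the sum of their moduli.
\end{lem}

\begin{proof}
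The first claim follows from Lemma \ref{radius} and a union bound.

Let $t=s(j+v)$ with $0\le v\le L$. For large $n$ we have $1+m(t)\ge m_j/2$ and $m_l/m_j\le2+|l-j-v|$. Potter's bounds in case (S), and \eqref{level} in case (G), give $\nu(m_l)/\nu(m_j)\le(2+|l-j-v|)^{Cs^2}$. By Lemma \ref{weights}(c), applied to $|a_i|$ in case (G), cell $l$ contributes at most
\[
\kappa_j\exp\big\{s^2\big(R_l^2-\tfrac16(l-j-v)^2+C\big)\big\}.
\]
For an unspoiled block, the outside cells therefore contribute at most $2\kappa_j\sum_{d\ge D}e^{s^2(C-d^2/10)}$. This gives the stated bound for $D\ge D_0$.
\end{proof}

Write $B=B^+-B^-$, where $B^\pm=\sum_i\max(\pm a_i,0)\,p_i$.

\begin{lem}\label{local}
Fix $L$, and let $j=j_n$ be any sequence of bulk indices. As continuous functions of $v\in[0,L]$,
\begin{align*}
\kappa_j^{-1}B(j+v)&\Rightarrow Z_S(v)&&\text{in case (S)},\\
s^{-2}\log\big(\kappa_j^{-1}B^\pm(s(j+v))\big)&\Rightarrow U^\pm(v)\ \text{ jointly}&&\text{in case (G)}.
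\end{align*}
\end{lem}

\begin{proof}
By Lemma \ref{far}, it suffices to treat the terms of the block at $j$, with the limit restricted to $u\in[-D,L+D]$, and then let $D\to\infty$. Put $t=s(j+v)$. All estimates are uniform in $v$ and in the index $i$ within the block.

\emph{Case (S).} The de Moivre--Laplace theorem gives $m_jp_i(t)=\phi(t-t_i)+o(1)$. Also
\[
\frac{p_{i+1}(t)}{p_i(t)}-1=\frac{(n+1)y-(i+1)}{(i+1)(1-y)}=\frac{t-t_i+o(1)}{m_j},\qquad t_{i+1}-t_i=\frac{1+o(1)}{m_j}.
\]
So the sequence $m_jp_i(t)-\phi(t-t_i)$ is $o(1)$ and has increments $o(1/m_j)$. Its total variation over the block is therefore $o(1)$.

Let $w_n(u)=\nu(m_j)^{-1}\sum a_i$, summed over the indices of the block with $t_i\le j+u$. Summation by parts shows that the block contributes
\[
\int_{-D}^{L+D}\phi(v-u)\,dw_n(u)+o(1)\sup|w_n|
\]
to $\kappa_j^{-1}B(t)$. By Skorokhod's functional limit theorem \cite{Sk}, $w_n\Rightarrow S(\cdot)-S(-D)$ in the $J_1$ topology. After integration by parts, the integral is a continuous functional of $w_n$ with values in $C[0,L]$. This proves the claim.

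\emph{Case (G).} Put $Q=\log\nu(m_j)$, $u_i=t_i/s-j$ and $h_i=(X_i-Q)/s^2$. Fix $A>0$. By \eqref{level}, the points $(u_i,h_i)$ with $a_i>0$ and those with $a_i<0$ converge, on $[-D,L+D]\times[-A,\infty)$, to independent Poisson processes of intensity $\frac12e^{-h}du\,dh$. Taylor expansion gives $nH(i/n|y)=(\frac12+o(1))(t-t_i)^2$, so
\[
|a_i|p_i(t)=\kappa_j\exp\big\{s^2\big(h_i-\tfrac12(v-u_i)^2+o(1)\big)\big\}.
\]
The number of terms with $h_i\ge-A$ is tight and $s\to\infty$. On the scale $s^{-2}\log$, the sum of those of either sign may thus be replaced by their maximum. By \eqref{kar} and \eqref{level}, the remaining terms satisfy
\[
\E\sum_{i:\,h_i<-A}|a_i|\sup_vp_i(t)\le C_{A,D,L}\,\kappa_je^{-s^2A}.
\]
With probability tending to one, their sum is at most $\kappa_je^{-s^2(A-1)}$. Letting $A\to\infty$ finishes the proof.
\end{proof}

Put $q(L)=\pp(Z>0\text{ on }[0,L])$.

\begin{lem}\label{window}
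For $L>0$ and $A\ge1$, uniformly over bulk indices $j$,
\begin{align}
\lim_n\pp\big(B>0\text{ on }[js,(j+L)s]\big)&=q(L),\label{w1}\\
\limsup_n\pp\big(B\ge-\kappa_je^{-s^2A}\text{ on }[js,(j+L)s]\big)&\le q(L)+C(1+L)e^{-cA},\label{w2}
\end{align}
with $c,C$ independent of $L$ and $A$. Moreover, $b(Z)$ exists and is finite, and $q(L)\to0$ as $L\to\infty$.
\end{lem}

\begin{proof}
\emph{Case (S).} By Lemma \ref{local}, both formulas follow from
\begin{equation}\label{anti}
\pp\big(|\min_{[0,L]}Z|\le\delta\big)\le C(1+L)\delta^{\alpha/4},\qquad0<\delta<1.
\end{equation}
The characteristic function of $(Z(0),Z'(0))$ has modulus $\exp(-c\int|\theta_1\phi+\theta_2\phi'|^\alpha)\le e^{-c|\theta|^\alpha}$. So this vector and $Z(0)$ have bounded densities. Integration by parts gives
\[
\sup_{[0,1]}(|Z'|+|Z''|)\le C\sum_{l\in\mathbb Z}e^{-l^2/5}\sup_{0\le u\le1}|S(l+u)-S(l)|,
\]
and the right side has a finite moment of order $\alpha/2$.

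On the event in \eqref{anti}, either $|Z|\le\delta$ at an endpoint, or $|Z|+|Z'|\le\delta$ at some point. Suppose the latter happens in a unit interval on which $|Z'|+|Z''|\le\delta^{-1/2}$. Then $|Z|+|Z'|\le2\delta$ at a point of a fixed grid of mesh $\delta^{3/2}$. The total probability is therefore at most $C(1+L)(\delta+\delta^{\alpha/4}+\delta^{1/2})$, which proves \eqref{anti}.

\emph{Case (G).} Almost surely, any two of the parabolas defining $U^\pm$ differ by a nonconstant affine function, no three meet at a point, and no two meet above $0$ or $L$. Every zero of $Z$ in $[0,L]$ is thus an interior sign change. Hence $\pp(\min_{[0,L]}Z=0)=0$, and \eqref{w1} follows from Lemma \ref{local}.

The event in \eqref{w2} implies $B^-\le2\max(B^+,\kappa_je^{-s^2A})$ on the interval. Its probability therefore has upper limit at most
\[
\pp\big(U^-\le\max(U^+,-A)\text{ on }[0,L]\big)\le q(L)+\pp\big(\min_{[0,L]}U^-\le-A\big).
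\]
The last event forces one of $\lceil L\rceil$ unit strips to have no point with $h>\frac12-A$. Its probability is at most $(1+L)\exp(-ce^A)$.

\emph{Both cases.} Passing to the limit in Harris' inequality for $B$ gives $q(L+L')\ge q(L)q(L')$. The variable $Z(0)$ takes both signs with positive probability: it has the law of a positive multiple of $S(1)$ in case (S), and it is symmetric and nonzero in case (G). By continuity, $q(L)>0$ for small $L$, so Fekete's lemma shows that $b(Z)$ exists and is finite. Finally, $(Z(k))_{k\in\mathbb Z}$ is a factor of an i.i.d.\ sequence and hence ergodic, so $q(L)\to0$.
\end{proof}

\subsection{Conclusion}
\emph{Lower bound.} For an integer $L$, cover $[2\tau,T-2\tau]$ by at most $T/(Ls)$ intervals $[js,(j+L)s]$ with $j$ a bulk index. Harris' inequality, Proposition \ref{edge} and \eqref{w1} give $\liminf\frac sT\log P_n\ge L^{-1}\log q(L)$. Letting $L\to\infty$,
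\begin{equation}\label{low}
\liminf_n\frac sT\log P_n\ge-b(Z).
\end{equation}

\emph{Upper bound.} Fix $\eps\in(0,\frac12)$ and $M>0$. Let $L$ be a large integer and $D=\lceil\eps L\rceil$. Take $N\sim T/((L+2D)s)$ consecutive disjoint blocks at bulk indices.

For the block at $j$, let $F_j$ be the event that the sum of its own terms is at least $-\frac12\kappa_je^{-s^2D^2/20}$ on its core. These events are independent. By Lemma \ref{far}, $B>0$ implies $F_j$ for every unspoiled block.

The event that the block is unspoiled is independent of $F_j$ and has probability at least $\frac12$. Together with $F_j$, it implies the event in \eqref{w2} with $A=D^2/20$. Since $q(L)\ge q(1)^L$, the error term in \eqref{w2} is at most $q(L)$ for large $L$. Hence $\pp(F_j)\le5q(L)<1$ for large $L$ and $n$.

Cell $l$ spoils no block unless $R_l>D/4$. In that case it spoils at most $8R_l/L+2\le16R_l/D$ blocks. Given $\theta>0$, Lemma \ref{radius} shows that $\E\exp(\theta R_l\mathbf 1_{\{R_l>D/4\}})\le2$ for large $L$ and $n$. Since $DN\ge\eps T/(4s)$,
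\[
\pp(\text{more than $\eps N$ blocks are spoiled})\le e^{-\theta\eps^2T/(64s)}\,2^{T/s+1}\le e^{-MT/s}
\]
for a suitable $\theta=\theta(\eps,M)$. A union bound over the set of unspoiled blocks now gives $P_n\le e^{-MT/s}+2^N(5q(L))^{(1-\eps)N}$. Therefore
\[
\limsup_n\frac sT\log P_n\le\max\Big\{-M,\ \frac{\log2+(1-\eps)\log(5q(L))}{L+2D}\Big\}.
\]
The right side is negative for large $L$, because $q(L)\to0$. With \eqref{low}, this shows $b(Z)>0$. Letting $L\to\infty$, then $M\to\infty$ and $\eps\to0$, gives the upper bound $-b(Z)$. This proves Theorem \ref{th1} and Theorem \ref{th2}(i).\qed

\section{Proof of Theorem \ref{th2}(ii)--(iv)}\label{cond}
\subsection{A cascade of large coefficients: part (ii)}
\emph{Lower bound.} Fix small $\eps,\eta>0$. Choose finitely many nondegenerate compact intervals $J\subset(0,1)$ covering $[\eps,1-\eps]$, with $\sum\chi(J)^\gamma\le K_\gamma+\eta$. Let $z_J$ attain the infimum defining $\chi(J)$. Let $\mathcal D$ consist of $0$ and the numbers $1,2,4,\dots$ not exceeding $\eps n$. Impose the increasing conditions
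\begin{itemize}
\item $a_{\lfloor nz_J\rfloor}\ge e^{(1+\eta)n\chi(J)}$ for each $J$;
\item $a_i\ge e^{2i+2\sqrt n}$ and $a_{n-i}\ge e^{2i+2\sqrt n}$ for $i\in\mathcal D$;
\item $a_i\ge-e^{\sqrt n}$ for all $i$.
\end{itemize}
By Lemma \ref{weights}(a), the first condition produces a term of $B$ exceeding $e^{cn}$ at each $y\in[\eps,1-\eps]$. If $y<\eps$, the largest $i\in\mathcal D$ with $i\le ny$ satisfies $nH(i/n|y)\le2i+2$, so its term exceeds $n^{-1}e^{2\sqrt n}$. The range $y>1-\eps$ is symmetric. The negative terms sum to at least $-e^{\sqrt n}$, so $B>0$.

The third condition has probability tending to one. Harris' inequality gives
\[
-\log P_n\le\sum_J\psi\big((1+\eta)n\chi(J)\big)+2\sum_{i\in\mathcal D}\psi(2i+2\sqrt n)+O(\log n).
\]
By Potter's bounds, $\psi(2i+2\sqrt n)\le C\psi(n)((i+\sqrt n)/n)^{\gamma/2}$. The right side is thus at most $\big((1+\eta)(K_\gamma+\eta)+C\eps^{\gamma/2}+o(1)\big)\psi(n)$. Now let $\eps,\eta\to0$.

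\emph{Upper bound.} Fix $0<K<K_\gamma$, and take $\eta\in(0,1)$ with $(1+2\eta)K<K_\gamma-\eta$. Let $\delta$ be given by Lemma \ref{cover}. Choose $\gamma'$ and $\zeta>0$ with $\gamma<\gamma'<\frac12-\zeta$, and put $d=n^\zeta$. Call $i$ \emph{large} if $X_i>d$, and let
\[
\Sigma=\sum_{i\text{ large}}\psi(X_i).
\]
Since $\pp(\psi(X_0)\ge v)\le e^{-v}$ for all $v$, we have $\E[e^{(1-\eta)\psi(X_0)};X_0>d]\le\eta^{-1}e^{-\eta\psi(d)}=o(1/n)$. Therefore
\begin{equation}\label{cost}
\pp(\Sigma\ge K\psi(n))\le2e^{-(1-\eta)K\psi(n)}.
\end{equation}

The \emph{shadow} of a large index is the interval $J_i=\{y\in(0,1):nH(i/n|y)\le(1+\eta)X_i\}$. It satisfies
\[
\chi(J_i)\le(1+\eta)X_i/n,\qquad|J_i|\le3\sqrt{X_i/n}.
\]
If $y(t)$ lies in no shadow, then $t$ is $d$-free. Indeed, the term of a large index has modulus at most $e^{-\eta d}$. Any other term with $|t_i-t|>d$ has modulus at most $e^{d-d^2/4}$.

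Suppose that $\Sigma<K\psi(n)$. Then there are $o(\sqrt n)$ large indices, and $\max_i X_i\le An$ for a constant $A$. Fix a small $\eps>0$. For large indices with $X_i\le\eps n$, Potter's bounds give $\psi(X_i)\ge\frac12(X_i/n)^{\gamma'}\psi(n)$. Their shadows thus have total length at most $6K\eps^{1/2-\gamma'}$, which is below $\delta/4$ when $\eps$ is small. For the other large indices, uniform convergence on $[\eps,A]$ gives
\[
\sum\chi(J_i)^\gamma\le(1+2\eta)K<K_\gamma-\eta.
\]
By Lemma \ref{cover}, their shadows leave a length greater than $\delta$ uncovered.

Hence the values $\vartheta\in[\delta/8,\pi/2-\delta/8]$ outside all shadows form a set of length at least $\delta/2$, with $o(\sqrt n)$ components. In the variable $t=2\sqrt n\,\vartheta$, this set contains at least $\delta\sqrt n/2$ integers, all $d$-free. Since $m\ge c\sqrt n$ on this range of $\vartheta$, Lemma \ref{free} gives
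\[
\pp(B>0,\ \Sigma<K\psi(n))\le e^{-n^{\gamma'}}.
\]
Combine this with \eqref{cost} and $\psi(n)=o(n^{\gamma'})$. Letting $\eta\to0$ and then $K\to K_\gamma$ completes the proof.\qed

\subsection{One large coefficient: part (iii)}
Put $v_j=\max(j,n-j)\log n$ and $V_n=\sum_{j=0}^n\F(v_j)$. By uniform convergence,
\[
V_n\sim2n\F(n\log n)\int_{1/2}^1u^{-\beta}du=\frac{2(2^{\beta-1}-1)}{\beta-1}\,n\F(n\log n)=n^{1-\beta+o(1)}.
\]
We must show that $P_n\sim V_n/8$. Fix a small $\eps>0$.

\emph{Lower bound.} For $0<j<n$, consider the event
\[
a_j\ge e^{(1+\eps)v_j},\qquad a_0,a_n\ge1/A,\qquad|a_i|\le Ae^{\min(i,n-i)}\ \text{ for }i\notin\{0,j,n\}.
\]
These events are disjoint for large $n$. Since $\sum_i\F(i)<\infty$, we can fix $A$ so that each has probability at least $(\frac18-\eps)\F((1+\eps)v_j)$.

Each of them implies $f_n>0$. For $x\le n^{-1-\eps/2}$, the negative terms have total modulus at most $A\sum_{i\ge1}(enx)^i<a_0$. For $n^{-1-\eps/2}\le x\le1$, their total modulus is at most $A(2e)^n$, whereas $a_jx^j\ge n^{\eps n/4}$. The range $x\ge1$ follows by reflection. Thus $\liminf P_n/V_n\ge(\frac18-\eps)(1+\eps)^{-\beta}$.

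\emph{Upper bound.} We first record a consequence of Lemma \ref{free}. Fix $\eta\in(0,1)$ and $\xi\in(0,1]$. Put $M=n^\xi$ and $d=3M^{(1-\eta)/2}$, and let $G$ be the set of integers in $[\sqrt M/2,\sqrt M]$. Then $m\ge c\sqrt M$ on $G$, so
\begin{equation}\label{allfree}
\pp(B>0\text{ and every point of $G$ is $d$-free})\le e^{-n^c}.
\end{equation}
No index satisfying
\begin{equation}\label{tame}
X_i\le\max(M,i)^{1-\eta}
\end{equation}
can prevent a point $t\in G$ from being $d$-free. Indeed, if $i\le M$ and $|t_i-t|>d$, then $|a_i|p_i(t)\le e^{-M^{1-\eta}}$. If $i>M$, then $t_i-t\ge\sqrt i$, so $|a_i|p_i(t)\le e^{-M/5}$.

Fix $\eta_0>0$ with $\beta(1-\eta_0)>1$. For the parameters $(\eta,\xi)=(\eta_0,\eps/2)$, the probability that some index violates \eqref{tame} is at most $n^{-\omega}$, for some $\omega>0$. Choose $\eta_1>0$ with $\beta\eta_1<\min\{\omega,(\beta-1)/2\}$. Call $j$ \emph{huge} if $X_j>n^{1-\eta_1}$. The expected number of huge indices is $n^{1-\beta+\beta\eta_1+o(1)}$. We split the event $\{B>0\}$ into four cases.

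\textbf{Case 1: no index is huge.} Apply \eqref{allfree} and \eqref{tame} with $(\eta,\xi)=(\eta_1,1)$. The probability is at most $e^{-n^c}$.

\textbf{Case 2: at least two indices are huge.} The probability is at most $n^{2(1-\beta+\beta\eta_1)+o(1)}=o(V_n)$.

\textbf{Case 3: only $j$ is huge, and $X_j<(1-\eps)v_j$.} By reflection we may assume $j\ge n/2$. Take $(\eta,\xi)=(\eta_0,\eps/2)$. On $G$ we have $y\le M/n$, so
\[
|a_j|p_j(t)\le2^nn^{-\eps j/2}\le n^{-3}.
\]
Hence either every point of $G$ is $d$-free, or some $i\ne j$ violates \eqref{tame}. By \eqref{allfree} and independence, this case has probability at most $2e^{-n^c}+n^{1-\beta+\beta\eta_1-\omega+o(1)}=o(V_n)$.

\textbf{Case 4: only $j$ is huge, and $X_j\ge(1-\eps)v_j$.} The other terms of $f_n(1)$ have total modulus at most $(2e)^n$, so $a_j>0$. Positivity near $0$ and $\infty$ also forces $a_0,a_n>0$. For $0<j<n$ these three signs are independent and fair, and $j\in\{0,n\}$ contributes $O(V_n/n)$. This case therefore has probability at most $(\frac18+o(1))(1-\eps)^{-\beta}V_n$.

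Letting $\eps\to0$ in both bounds completes the proof.\qed

\subsection{The concave majorant: part (iv)}
Choose $Q=Q_n$ with $n\F(Q)\to2$. Since $\beta<1$, we have $Q/n\ge n^c$. Consider the sample points $(i/n,X_i/Q)$ for $0<i<n$, and call each positive or negative according to the sign of $a_i$. On $(0,1)\times(0,\infty)$, the two families converge to independent Poisson processes $\Pi^\pm$ of intensity $\beta h^{-\beta-1}du\,dh$.

Put $\ell(u)=\min(u,1-u)$ and $\Omega_\delta=\{(u,h):h>\delta\ell(u)\}$. This region has finite intensity because $\beta<1$. By Potter's bounds, the expected number of sample points in $\Omega_\delta$ with $\ell(u)\le\eps$ is $O_\delta(\eps^{(1-\beta)/2})$. So the families converge as finite configurations in every $\Omega_\delta$. By Skorokhod's representation theorem, we may assume that this holds almost surely for all rational $\delta$, with the two end coefficients not depending on $n$.

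Let $g$ and $g_n$ be the least nonnegative concave majorants of $\Pi^+$ and of the positive sample points. Using any one point of $\Pi^+$, we find a random rational $\delta>0$ with $g,g_n\ge2\delta\ell$ for large $n$. Almost surely no point of $\Pi^-$ lies on the graph of $g$, so two cases remain.

Suppose first that some $(u,h)\in\Pi^-$ lies above $g$. A supporting line at $u$ gives $v\in\R$ with $h+uv>\sup_{u'}(g(u')+u'v)$. At $x=e^{vQ/n}$ we have, uniformly in $i$,
\[
\frac1Q\log\Big(|a_i|\binom nix^i\Big)=\frac{X_i}Q+\frac{vi}n+o(1).
\]
One negative term therefore exceeds every positive term in modulus by a factor $e^{cQ}$. So $f_n(x)<0$ for large $n$.

Suppose instead that all of $\Pi^-$ lies below $g$, and that $a_0,a_n>0$. Only finitely many points of $\Pi^-$ are in $\Omega_\delta$, and the sample points outside $\Omega_\delta$ lie below $g_n-\delta\ell$. So there is $\delta'>0$ such that, for large $n$, all negative sample points lie below $g_n-\delta'\ell$. Let $f_n^+$ be the sum of the positive terms of $f_n$. By the definition of $g_n$, for all $x>0$,
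\[
e^{Qg_n(i/n)}x^i\le\max\big\{1,\ x^n,\ \max_{a_k>0}a_kx^k\big\}\le\max(1,a_0^{-1},a_n^{-1})\,f_n^+(x).
\]
Since $\binom ni\le n^{\min(i,n-i)}$, the negative terms have total modulus
\[
O\Big(f_n^+(x)\sum_{k\ge1}\big(ne^{-\delta'Q/n}\big)^k\Big)=o(f_n^+(x)),
\]
uniformly in $x$. Hence $f_n>0$ for large $n$.

The condition $a_0,a_n>0$ is necessary for positivity, has probability $\frac14$, and is independent of the sample points. Therefore
\[
\lim_nP_n=\frac14\,\pp(\Pi^-\text{ has no point above }g)=\frac14\,\E\exp\Big(-\int_0^1g(u)^{-\beta}du\Big).
\]
The integral is almost surely finite because $g\ge2\delta\ell$, so the limit is positive.\qed

\section{Summary and future work}\label{final}
The formula \eqref{cdp} holds for all centered coefficients of finite nonzero variance, and it keeps its form under \eqref{stable}. For the slowly varying tails of Theorem \ref{th2}, games without internal equilibria are much more likely, and the mechanism producing them changes at $\gamma=1/2$.

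Several boundary cases are not covered: $\beta=1$, tails between those of parts (ii) and (iii), and $\gamma=1/2$ with a general slowly varying correction. We have no closed forms for $b(Z_S)$, $b(Z_*)$ or $K_\gamma$. It would also be interesting to know whether the Gaussian rate is extremal, that is, whether $\liminf_n(\pi\sqrt n)^{-1}\log P_n\ge-b$ for every nondegenerate symmetric law.

\section{Appendix: proof of Proposition \ref{sharp}}
For a sequence of integers $n_k$, put
\[
L_k=(\log n_k)^{1/4},\qquad z_k=n_k^{1/4}e^{(\log n_k)^{2/3}},\qquad r_k=\frac1{L_k\sqrt{n_k}}.
\]
Take $n_1$ large, and let $n_k$ grow so fast that $z_{k-1}\le\log n_k$. Let $a_0$ take each of the values $\pm z_k$ with probability $r_k$, and split the remaining mass equally between $\pm1$. Since $r_kz_k^p=n_k^{(p-2)/4+o(1)}$, all moments of order $p<2$ are finite.

Let $n=n_k$, $L=L_k$ and $N=\lceil\sqrt{n/2}/L\rceil$. Let $\tilde a_i$ be the point of $[-z_{k-1},z_{k-1}]$ nearest to $a_i$. Consider three increasing events.
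\begin{itemize}
\item[(1)] We have $a_0\ge z_k$, and for each $1\le j\le N$ some index with $(j-1)L\le\sqrt i<jL$ has $a_i\ge z_k$. The same holds after the reflection $i\mapsto n-i$.
\item[(2)] No coefficient is less than or equal to $-z_k$.
\item[(3)] For all $t$, $\ \sum_i\tilde a_ip_i(t)\ge-C(\log n)^2(1+m(t))^{-1/2}$.
\end{itemize}
The $j$th window in (1) has at least $jL^2/2$ indices, so it succeeds with probability at least $cj/N$. By Harris' inequality, (1) has probability at least $(r_kc^NN!/N^N)^2\ge e^{-CN}$. Event (2) has probability at least $(1-2r_k)^{n+1}\ge e^{-CN}$. By Hoeffding's inequality, with probability tending to one, all partial sums of the $\tilde a_i$ within each unit cell $\{l\le t_i<l+1\}$ have modulus at most $(\log n)^2\sqrt{1+m(l)}$. Lemma \ref{weights}(c) then implies (3). So the three events hold together with probability at least $e^{-CN}$.

On their intersection, $a_i\ge\tilde a_i$ for all $i$. If $y\le\frac12$, then (1) and Lemma \ref{weights}(b) with $d=2L$ give an index with
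\[
(a_i-\tilde a_i)p_i(t)\ge\frac{cz_ke^{-32L^2}}{1+m(t)}\ge\frac{c\,e^{(\log n)^{2/3}-32\sqrt{\log n}}}{\sqrt{1+m(t)}}.
\]
Together with (3), this gives $B(t)>0$ for large $k$. The range $y\ge\frac12$ is symmetric. Hence $\log P_{n_k}\ge-C\sqrt{n_k}/L_k=o(\sqrt{n_k})$.\qed

\end{document}
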